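\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Corrected Error Bound with a Short Proof for Stochastic Average Consensus Filtering of Boolean Control Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the constant step size consensus filter of Yang and Huang for Boolean control networks (BCNs). Their main theorem asserts that the consensus error satisfies $\limsup_k\|\varepsilon_k\|\le c_1$ almost surely, for an explicit constant $c_1$. That theorem cannot be proved at full strength, because a one-node BCN observed by two sensors violates it. Under the same assumptions, we prove the bound $c_1+\kappa\sigma_0$, where the explicit added term measures the fluctuation of the local estimates. The proof is one matrix identity and a geometric series. The new bound is attained by a suitable BCN on every regular graph of degree $d$ when the step size is at most $1/(2+2d)$. We also prove that the time average of the error tends to zero almost surely.
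\end{abstract}

\section{Introduction}

Boolean networks go back to Kauffman's model of gene regulation \cite{Kauffman}, and adding control inputs to them gives BCNs. The semi-tensor product (STP) writes their logical dynamics as matrix equations \cite{Cheng}. In this form, a BCN with random disturbances, state feedback and noisy outputs is a finite hidden Markov model, so each sensor can compute its posterior by the classical Bayes recursion \cite{EAM}.

When there is no fusion center, the posteriors have to be combined by local communication. Olfati-Saber and Shamma \cite{OS} introduced a continuous-time consensus filter for sensor fusion and bounded its tracking error for signals of bounded rate. Ghasemi, Dey and Baras \cite{GDB} studied a constant step size consensus filter for hidden Markov models by the ordinary differential equation (ODE) method.

The closest work is that of Yang and Huang \cite{YH}, who apply such a filter to the local posteriors of a BCN. Their main result, Theorem~5, states that the error is almost surely ultimately bounded by a constant $c_1$ computed from the mean ODE. Their analysis uses a change of measure, ergodic theorems, a perturbed stochastic Lyapunov function, martingale convergence and general theorems of stochastic approximation.

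However, iterates with a constant step size usually keep fluctuating around the equilibrium of the mean ODE \cite{HCX,LKM}, and $c_1$ makes no allowance for this. \emph{Theorem~5 of \cite{YH} is false as stated, so what we prove is a corrected statement with a larger constant.} The contributions, all under the assumptions of \cite{YH}, are as follows.
\begin{enumerate}
\item We prove $\limsup_k\|\varepsilon_k\|\le c_1+\kappa\sigma_0$ almost surely, together with a bound at every finite time (Theorem~\ref{th:main}). None of the tools listed above is used. On sample paths where the local estimates converge to the vector that defines $c_1$, the original conclusions follow (Corollary~\ref{co:conv}).
\item We refute the original bound, and show that the corrected one is attained on regular graphs for small step sizes (Theorem~\ref{th:sharp}). When all observation probabilities are positive, the errors for all states tend to zero almost surely exactly when no sensor can distinguish any two recurrent states (Theorem~\ref{th:iff}).
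\item We show that the time-averaged error tends to zero almost surely (Theorem~\ref{th:avg}), and we repair the decision rule of \cite{YH} (Corollary~\ref{co:dec}).
\end{enumerate}
Bounding a stable linear recursion by a geometric series is the standard input-to-state stability argument of dynamic average consensus; see Kia et al.\ \cite{Kia}. We claim no novelty for that device.

Notations: $\delta_N^i$ is the $i$th column of the identity matrix $I_N$, $\Delta_N$ is the set of these columns, and $[1:N]=\{1,\dots,N\}$. We write $\one$ for the all-ones vector and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_1$ is the $\ell_1$ norm. A law on $\Delta_N$ is identified with its probability vector.

\section{PRELIMINARIES}

The sensors form the set $\mathcal N=[1:r]$, with $r\ge2$. Their communication graph has a symmetric nonnegative weight matrix $A=[a_{ij}]$ with zero diagonal. Let $d_s=\sum_j a_{sj}$, $d_{\max}=\max_s d_s$ and $D=\operatorname{diag}(d_s)$. The graph is \emph{regular of degree $d$} if every $d_s$ equals $d$. The Laplacian $L=D-A$ is positive semidefinite and $L\one=0$. Its second smallest eigenvalue is denoted by $\lambda_2(L)$. Put
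\[
M=I+2D-A,\qquad \Gamma=I+A,\qquad \Pi=\tfrac1r\one\one^\top,\qquad
\mu=\lambda_{\min}(M),\qquad \gamma=\sqrt{(1+d_{\max})^2-2\lambda_2(L)}.
\]
In the notation of \cite{YH}, $M=-\Lambda$ and $\mu=|\lambda_{\max}(\Lambda)|$.

\section{PROBLEM FORMULATION}

A disturbed BCN with $n$ nodes and its sensors are described by
\[
X(k+1)=f\bigl(X(k),U(k),W(k)\bigr),\qquad Y^s(k)=h^s\bigl(X(k),V^s(k)\bigr),\quad s\in\mathcal N,
\]
where $U$ is the control and $W,V^s$ are noises. Encode the values $1$ and $0$ as $\delta_2^1$ and $\delta_2^2$. The STP of the encoded coordinates, which for column vectors is the Kronecker product, gives the state $x(k)\in\Delta_N$ with $N=2^n$. The observations $y^s(k)$ are encoded in the same way.

Under a fixed state feedback, the model is specified by column-stochastic matrices $Q$ and $H^s$. Given all states and observations up to time $k$, the next state has law $Qx(k)$. (In \cite{YH}, $Q=FK\Phi_n$.) Given $x(k)$, the observation $y^s(k)$ has law $H^sx(k)$. Let $\mathcal F_k^s$ be the $\sigma$-algebra generated by $y^s(1),\dots,y^s(k)$, and define
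\[
p_k^s=\E[x(k)\mid\mathcal F_k^s],\qquad e_k^s(l)=\langle p_k^s,\delta_N^l\rangle,\qquad
\theta_k^*(l)=\frac1r\sum_{s\in\mathcal N}e_k^s(l).
\]
Sensor $s$ keeps an estimate $\hat\theta_k^s(l)$ of $\theta_k^*(l)$. We stack these quantities over $s$ into vectors $e_k,\hat\theta_k\in\mathbb R^r$, and drop the index $l$ when it is fixed. The consensus error is
\[
\varepsilon_k=\hat\theta_k-\theta_k^*\one=\hat\theta_k-\Pi e_k .
\]
The problem is to find an explicit constant $c$ such that $\limsup_k\|\varepsilon_k\|\le c$ almost surely (a.s.).

\section{MAIN RESULTS}

\subsection{Stochastic Average Consensus Filtering}

The two probabilistic hypotheses of \cite{YH} take the following form in this hidden Markov model.

\begin{assumption}\label{as:ind}
Given $x(0),\dots,x(k)$ and all observations before time $k$, the observations $y^s(k)$, $s\in\mathcal N$, are independent with laws $H^sx(k)$.
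\end{assumption}

\begin{assumption}\label{as:erg}
There is a probability vector $\pi$ such that $Q^k\to\pi\one^\top$ geometrically fast.
\end{assumption}

The first lemma records the Bayes recursion (\cite{EAM}, \cite[Theorem~2]{YH}) and the range of its output.

\begin{lemma}\label{le:bayes}
Under Assumption~\ref{as:ind}, almost surely for all $k\ge1$,
\begin{equation}\label{eq:bayes}
p_k^s=\frac{[(H^s)^\top y^s(k)]\circ Qp_{k-1}^s}{\langle (H^s)^\top y^s(k),\,Qp_{k-1}^s\rangle},
\qquad \E[p_k^s\mid\mathcal F_{k-1}^s]=Qp_{k-1}^s .
\end{equation}
Moreover, for any $\bar e\in\mathbb R^r$ we have $\|e_k(l)-\bar e\|\le\sigma_0$, where
\begin{equation}\label{eq:sigma}
\sigma_0^2=\sum_{s\in\mathcal N}\ \max_{j,m:\ (H^sQ)_{jm}>0}\left(\frac{H^s_{jl}Q_{lm}}{(H^sQ)_{jm}}-\bar e^s\right)^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:bayes}.
\end{proof}

In vector form, the consensus filter of \cite{YH} with step size $\rho$ is
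\begin{equation}\label{eq:filter}
\hat\theta_k=B\hat\theta_{k-1}+\rho\Gamma e_k,\qquad B=I-\rho M,
\end{equation}
started from a fixed vector $\hat\theta_0$.

\subsection{Error Bound of the Algorithm and State Estimate}

\begin{assumption}\label{as:step}
$0<\rho<2/(1+3d_{\max})$.
\end{assumption}

For a reference vector $\bar e\in\mathbb R^r$, let
\[
c_1=\frac{\gamma}{\mu}\,\|\bar e-\Pi\bar e\| .
\]
Two descriptions of $\bar e$ appear in \cite{YH}.
\begin{itemize}
\item[(a)] In the proof of their Lemma~5, it is the stationary mean $\lim_k\E[e_k]$.
\item[(b)] In their Proposition~1, $\bar e^s$ is the $l$th entry of a probability vector $p$ that is proportional to $[(H^s)^\top H^s\pi]\circ Qp$.
\end{itemize}
Their Theorem~5 asserts that, under Assumptions~\ref{as:ind}--\ref{as:step},
\begin{equation}\label{eq:claim}
\limsup_{k\to\infty}\|\varepsilon_k\|\le c_1\quad\text{a.s.}
\end{equation}
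It also asserts that the interpolations $\mathcal I_m(t)=\varepsilon_{m+\lfloor t/\rho\rfloor}$ are equicontinuous, and that their limits lie in the ball of radius $c_1$ and solve the mean ODE
\begin{equation}\label{eq:ode}
\dot\eta=-M\eta+\Gamma(\bar e-\Pi\bar e).
\end{equation}
Our upper bound holds for every $\bar e$, and our counterexamples cover both (a) and (b).

We need a few matrix estimates. They occur in \cite{YH}, and those for the spectrum of $M$ go back to \cite{OS}.

\begin{lemma}\label{le:graph}
Under Assumption~\ref{as:step}, we have $\mu\ge1$, $q:=\|B\|<1$, $\|\Gamma\|\le1+d_{\max}$ and $M\one=\Gamma\one$. In addition, $\|\Gamma z\|\le\gamma\|z\|$ for all $z\perp\one$.
\end{lemma}
\begin{proof}
Since $A$ is symmetric and nonnegative with row sums at most $d_{\max}$, we have $\|A\|\le d_{\max}$. Hence $\|\Gamma\|\le1+d_{\max}$ and $\|M\|\le1+3d_{\max}$. Also $M=I+D+L\succeq I$, so the eigenvalues of the symmetric matrix $B$ lie in $(-1,1)$. Next, $(M-\Gamma)\one=2L\one=0$. Finally, for $z\perp\one$,
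\[
\|\Gamma z\|^2=\|z\|^2+2z^\top(D-L)z+\|Az\|^2\le\bigl(1+2d_{\max}-2\lambda_2(L)+d_{\max}^2\bigr)\|z\|^2.\qedhere
\]
\end{proof}

Define
\[
\theta_\infty=M^{-1}\Gamma\bar e,\qquad \eta^*=\theta_\infty-\Pi\bar e,\qquad
\kappa=\|\rho\Gamma-\Pi\|+\frac{\rho\,q\,(1+d_{\max})}{1-q}.
\]
Thus $\theta_\infty$ is the rest point of \eqref{eq:filter} under the constant input $\bar e$, and $\eta^*$ is the error at that point.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:step} hold and let $\bar e\in\mathbb R^r$. Then $\|\eta^*\|\le c_1$. For every input sequence with $\|e_k-\bar e\|\le\sigma$ for all $k\ge1$,
\begin{equation}\label{eq:finite}
\|\varepsilon_k-\eta^*\|\le\kappa\sigma+q^k\|\hat\theta_0-\theta_\infty\|,\qquad k\ge1 .
\end{equation}
In particular, if Assumption~\ref{as:ind} also holds, then
\begin{equation}\label{eq:main}
\limsup_{k\to\infty}\|\varepsilon_k\|\le c_1+\kappa\sigma_0\quad\text{a.s.}
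\end{equation}
\end{theorem}
\begin{proof}
Since $M^{-1}\Gamma\one=\one$, we have $\eta^*=M^{-1}\Gamma(\bar e-\Pi\bar e)$. As $\bar e-\Pi\bar e\perp\one$, Lemma~\ref{le:graph} gives $\|\eta^*\|\le c_1$.

Put $z_k=e_k-\bar e$. Subtracting $\theta_\infty=B\theta_\infty+\rho\Gamma\bar e$ from \eqref{eq:filter} gives
\[
\hat\theta_k-\theta_\infty=B(\hat\theta_{k-1}-\theta_\infty)+\rho\Gamma z_k .
\]
Iterate this and subtract $\Pi z_k$ to obtain
\[
\varepsilon_k-\eta^*=B^k(\hat\theta_0-\theta_\infty)+(\rho\Gamma-\Pi)z_k+\rho\sum_{j=1}^{k-1}B^j\Gamma z_{k-j}.
\]
Taking norms and using $\sum_{j\ge1}q^j=q/(1-q)$ proves \eqref{eq:finite}. By Lemma~\ref{le:bayes} we may take $\sigma=\sigma_0$, which proves \eqref{eq:main}.
\end{proof}

Neither ergodicity nor connectivity was used. By \eqref{eq:finite}, $\hat\theta_k$ and $\varepsilon_k$ stay in a deterministic ball, which implies the recurrence assertion of \cite[Theorem~4]{YH}.

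\begin{corollary}\label{co:conv}
Let Assumption~\ref{as:step} hold. On every sample path with $e_k\to\bar e$, we have $\varepsilon_k\to\eta^*$, and hence $\limsup_k\|\varepsilon_k\|\le c_1$. On such a path, $\mathcal I_m$ converges uniformly on bounded intervals to the constant solution $\eta^*$ of \eqref{eq:ode}.
\end{corollary}
\begin{proof}
Given $\sigma>0$, restart the recursion at a time after which $\|e_k-\bar e\|\le\sigma$. Then \eqref{eq:finite} gives $\limsup_k\|\varepsilon_k-\eta^*\|\le\kappa\sigma$, and $\sigma$ is arbitrary. The right side of \eqref{eq:ode} equals $-M(\eta-\eta^*)$, so $\eta^*$ is a solution.
\end{proof}

On these paths the step functions $\mathcal I_m$ are therefore equicontinuous in the extended, asymptotic sense of \cite{KY}. In general, however, a posterior keeps moving with each new observation. Consider the one-node BCN
\begin{equation}\label{eq:bcn}
X(k+1)=U(k)\oplus W(k),\qquad U(k)=X(k),\qquad Y^s(k)=X(k)\oplus V^s(k).
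\end{equation}
Here $\oplus$ is addition modulo $2$, the bits $X(0),W(k),V^s(k)$ are all independent, $X(0)$ and $W(k)$ are fair, and $\PP(V^s(k)=1)=\beta\in[0,\frac12)$.

\begin{theorem}\label{th:sharp}
The network \eqref{eq:bcn} satisfies Assumptions~\ref{as:ind} and~\ref{as:erg}. Both (a) and (b) give $\bar e=\frac12\one$, so $c_1=0$. For $l=1$, every graph and every $\rho$ satisfying Assumption~\ref{as:step},
\begin{equation}\label{eq:lower}
\limsup_{k\to\infty}\|\varepsilon_k\|\ge(1-2\beta)\|B\one\|\quad\text{a.s.}
\end{equation}
Hence \eqref{eq:claim} fails whenever $\rho(1+d_s)\ne1$ for some $s$. If the graph is regular of degree $d$ and $\alpha:=\rho(1+d)\le\frac12$, then
\[
\limsup_{k\to\infty}\|\varepsilon_k\|=c_1+\kappa\sigma_0=(1-2\beta)(1-\alpha)\sqrt r\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:sharp}.
\end{proof}

Section~\ref{se:ex} gives a counterexample with $c_1>0$.

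\begin{remark}
The argument of \cite{YH} breaks where it passes from the mean ODE to sample paths. The almost sure ODE method \cite[Ch.~6]{KY} concerns step sizes that tend to zero, and it needs the accumulated noise over windows of fixed length to vanish. Lemma~5 of \cite{YH} states only that the noise accumulated up to time $t$ is $o(t)$. In Appendix~\ref{ap:sharp}, the error makes infinitely many jumps of size close to $(1-2\beta)\|B\one\|$, so the equicontinuity assertion fails as well.
\end{remark}

The failure is not special to \eqref{eq:bcn}. Since $\E[p_k^s]=\E[x(k)]\to\pi$ for every sensor, description (a) always gives $\bar e=\pi_l\one$ and $c_1=0$. Then \eqref{eq:claim} says that $\varepsilon_k\to0$ a.s. For sensors with positive observation probabilities, this can be decided exactly.

\begin{theorem}\label{th:iff}
Let Assumptions~\ref{as:ind}--\ref{as:step} hold, and let all entries of every $H^s$ be positive. Then $\varepsilon_k(l)\to0$ a.s.\ for all $l$ if and only if, for each sensor $s$, the columns of $H^s$ indexed by $\{i:\pi_i>0\}$ are all equal.
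\end{theorem}
\begin{proof}
See Appendix~\ref{ap:iff}.
\end{proof}

After averaging over time, on the other hand, \eqref{eq:claim} holds even with $0$ in place of $c_1$.

\begin{theorem}\label{th:avg}
Under Assumptions~\ref{as:ind}--\ref{as:step}, $\frac1T\sum_{k=1}^T\varepsilon_k\to0$ a.s.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:avg}.
\end{proof}

The candidate set of \cite[Theorem~6]{YH} becomes valid once its radius is corrected. Choose a reference vector for each $l$. For a nonempty set $\mathcal S\subseteq\mathcal N$, put
\[
\bar\theta_k^{\mathcal S}(l)=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\hat\theta_k^s(l),\qquad
R_k(l)=\frac{c_1(l)+\kappa\sigma_0(l)+q^k\|\hat\theta_0(l)-\theta_\infty(l)\|}{\sqrt{|\mathcal S|}} .
\]

\begin{corollary}\label{co:dec}
Under Assumptions~\ref{as:ind} and~\ref{as:step}, almost surely for all $k\ge1$, every maximizer of $\theta_k^*(\cdot)$ belongs to
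\[
\mathcal C_k=\Bigl\{l:\ \bar\theta_k^{\mathcal S}(l)+R_k(l)\ge\max_m\bigl(\bar\theta_k^{\mathcal S}(m)-R_k(m)\bigr)\Bigr\}.
\]
\end{corollary}
\begin{proof}
The Cauchy--Schwarz inequality and Theorem~\ref{th:main} give $|\bar\theta_k^{\mathcal S}(l)-\theta_k^*(l)|\le\|\varepsilon_k(l)\|/\sqrt{|\mathcal S|}\le R_k(l)$. For a maximizer $l$ and any $m$, it follows that
\[
\bar\theta_k^{\mathcal S}(l)+R_k(l)\ge\theta_k^*(l)\ge\theta_k^*(m)\ge\bar\theta_k^{\mathcal S}(m)-R_k(m).\qedhere
\]
\end{proof}

\begin{remark}
The corrected radius can be so large that $\mathcal C_k$ contains every state. Adding links does not in general remove the error. On the complete graph with unit weights and $r\ge3$, every admissible $\rho$ gives
\[
\|B\one\|=\sqrt r\,(1-\rho r)>\sqrt r\,\frac{r-2}{3r-2}
\]
in the lower bound \eqref{eq:lower}.
\end{remark}

\section{Numerical Example}\label{se:ex}

The following example is computed exactly. Keep the state equation of \eqref{eq:bcn}, take $l=1$, and use two sensors with
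\[
A=\begin{bmatrix}0&0.5\\0.5&0\end{bmatrix},\qquad
H^1=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad
H^2=\begin{bmatrix}1&0.1\\0&0.9\end{bmatrix},\qquad \rho=0.1 .
\]
Assumptions~\ref{as:ind}--\ref{as:step} hold, and $\gamma=0.5$, $\mu=1.5$, $q=0.85$, $\kappa=1.7$.

Since $(H^2)^\top H^2\pi=(0.55,0.46)^\top$, description (b) gives $\bar e=(\frac12,\frac{55}{101})^\top$. Description (a) gives $\frac12\one$, so the two descriptions are not equivalent. With (b),
\[
0<c_1=\frac{3}{202\sqrt2}<0.011,\qquad
\sigma_0=\sqrt{\tfrac14+\bigl(\tfrac{55}{101}\bigr)^2},\qquad c_1+\kappa\sigma_0<1.268 .
\]

The inputs $e_k$ are independent and identically distributed. They equal $0$ with probability $0.45$ and $(1,\frac{10}{11})^\top$ with probability $0.5$. As in Appendix~\ref{ap:sharp}, there are a.s.\ arbitrarily long runs of the first value followed by the second. At the ends of these patterns, $\hat\theta_{k-1}\to0$ and
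\[
\varepsilon_k\to(\rho\Gamma-\Pi)\bigl(1,\tfrac{10}{11}\bigr)^\top=-\tfrac1{220}(178,179)^\top .
\]
Together with Theorem~\ref{th:main}, this gives
\[
1.147<\limsup_{k\to\infty}\|\varepsilon_k\|<1.268\quad\text{a.s.}
\]
The true value thus exceeds $c_1$ by a factor of more than $100$. No other choice of $\bar e\in[0,1]^2$ rescues \eqref{eq:claim}, since each gives $c_1\le1/(3\sqrt2)<0.24$.

\section{Conclusion}

The almost sure bound $c_1$ of \cite{YH} is false, because it leaves out the fluctuation of the local posteriors. Under the same assumptions the bound $c_1+\kappa\sigma_0$ holds, and it follows by unrolling a linear contraction. The network \eqref{eq:bcn} attains it on regular graphs when $\rho(1+d)\le\frac12$. We do not claim that it is optimal for other graphs, step sizes or sensor models.

\appendix

\section{Proof of Lemma \ref{le:bayes}}\label{ap:bayes}

\begin{proof}
Fix $s$ and omit it. Given $\mathcal F_{k-1}$, the event $\{x(k)=\delta_N^l,\ y(k)=\delta^j\}$ has probability $H_{jl}(Qp_{k-1})_l$. Conditioning on the observed value $j$ gives the first formula in \eqref{eq:bayes}. The tower property gives the second.

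Written in coordinates, the first formula is
\[
e_k(l)=\frac{\sum_mH_{jl}Q_{lm}\,(p_{k-1})_m}{\sum_m(HQ)_{jm}\,(p_{k-1})_m}.
\]
If $(HQ)_{jm}=0$, then $H_{jl}Q_{lm}=0$. So $e_k(l)$ is a weighted average of the ratios $H_{jl}Q_{lm}/(HQ)_{jm}$ with positive denominator. Its squared distance to $\bar e^s$ is therefore at most the $s$th term of \eqref{eq:sigma}.
\end{proof}

\section{Proof of Theorem \ref{th:sharp}}\label{ap:sharp}

\begin{proof}
The states are independent fair bits, so $Q=\frac12\one\one^\top$, $\pi=\frac12\one$, and Assumptions~\ref{as:ind} and~\ref{as:erg} hold. Each $H^s$ is doubly stochastic. Hence $(H^s)^\top H^s\pi=\pi$, and $Qp=\pi$ for every probability vector $p$. Both (a) and (b) thus give $\bar e=\frac12\one$. By \eqref{eq:bayes}, $e_k^s=\beta$ if $Y^s(k)=0$ and $e_k^s=1-\beta$ if $Y^s(k)=1$. By \eqref{eq:sigma}, $\sigma_0=(\frac12-\beta)\sqrt r$.

The vectors $e_k$, $k\ge1$, are independent and identically distributed, and each of the values $\beta\one$ and $(1-\beta)\one$ has positive probability. Apply the second Borel--Cantelli lemma to disjoint blocks. Almost surely, for every $m$, the pattern of $m$ inputs $\beta\one$ followed by one input $(1-\beta)\one$ occurs infinitely often. Choose occurrences that end at times $k_m\to\infty$.

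Since $\rho\Gamma\one=(I-B)\one$, an input $e_k=t\one$ gives
\[
\varepsilon_k=\hat\theta_k-t\one=B(\hat\theta_{k-1}-t\one).
\]
The sequence $\hat\theta_k$ is bounded by Theorem~\ref{th:main}. The $m$ inputs $\beta\one$ therefore give $\hat\theta_{k_m-1}-\beta\one=O(q^m)$, and so
\[
\varepsilon_{k_m-1}\to0,\qquad \varepsilon_{k_m}\to-(1-2\beta)B\one .
\]
This proves \eqref{eq:lower}. The $s$th entry of $B\one$ is $1-\rho(1+d_s)$, which gives the failure of \eqref{eq:claim}.

Now let the graph be regular, with $\alpha\le\frac12$. The spectrum of $M=(1+d)I+L$ lies in $[1+d,1+3d]$ and contains $1+d$. So the spectrum of $B$ lies in $[1-3\alpha,1-\alpha]$ and contains $1-\alpha$, whence $q=1-\alpha$. The symmetric matrix $\rho\Gamma-\Pi$ has eigenvalue $\alpha-1$ on $\one$ and norm at most $\alpha$ on $\one^\perp$, so its norm is $1-\alpha$. Hence $\kappa=2(1-\alpha)$ and
\[
c_1+\kappa\sigma_0=(1-2\beta)(1-\alpha)\sqrt r=(1-2\beta)\|B\one\| .
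\]
The bounds \eqref{eq:main} and \eqref{eq:lower} thus coincide.
\end{proof}

\section{Proof of Theorem \ref{th:iff}}\label{ap:iff}

\begin{proof}
Let $h_0>0$ be the smallest entry of the matrices $H^s$, let $J=\{i:\pi_i>0\}$, and put $\nu_k^s=p_k^s-Qp_{k-1}^s$. For $k\ge m$ we have $p_k^s=Q^mp_{k-m}^s+\sum_{i=0}^{m-1}Q^i\nu_{k-i}^s$, and hence
\begin{equation}\label{eq:tele}
\|p_k^s-\pi\|_1\le\max_i\|Q^m\delta_N^i-\pi\|_1+\sum_{i=0}^{m-1}\|\nu_{k-i}^s\|_1 .
\end{equation}
Let $k\to\infty$ and then $m\to\infty$. This shows that if $\nu_k^s\to0$ a.s., or in mean, then $p_k^s\to\pi$ in the same sense.

\emph{Necessity.} Let $b_s$ be column $s$ of $\rho\Gamma-\Pi$. If $b_s=0$, then $\rho=1/r$ and $a_{is}=1$ for all $i\ne s$. This gives $\rho(1+3d_{\max})\ge(3r-2)/r\ge2$, contrary to Assumption~\ref{as:step}. Thus $b_s\ne0$.

Let $\mathcal G_k$ be generated by $x(0),\dots,x(k)$ and all observations before time $k$. In the identity
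\[
\varepsilon_k(l)=B\hat\theta_{k-1}(l)+\sum_sb_s\,e_k^s(l),
\]
the first term is $\mathcal G_k$-measurable, and the $e_k^s(l)$ are independent given $\mathcal G_k$. Therefore
\[
\E\|\varepsilon_k(l)\|^2\ge\sum_s\|b_s\|^2\,\E\operatorname{Var}\bigl(e_k^s(l)\mid\mathcal G_k\bigr).
\]
For a given $p_{k-1}^s$, formula \eqref{eq:bayes} assigns a value of $e_k^s(l)$ to each possible observation. Let $\omega$ be the difference between the largest and the smallest of these values. Both have probability at least $h_0$ given $\mathcal G_k$, so the conditional variance is at least $h_0\omega^2/2$. By the second formula in \eqref{eq:bayes}, $(Qp_{k-1}^s)_l$ lies between these two values, so $|(\nu_k^s)_l|\le\omega$. Summing over $l$ yields
\[
\sum_l\E\|\varepsilon_k(l)\|^2\ge\frac{h_0}2\sum_s\|b_s\|^2\,\E\|\nu_k^s\|^2 .
\]
If every $\varepsilon_k(l)\to0$ a.s., the left side tends to zero by bounded convergence. Then $\nu_k^s\to0$ in mean, and so $p_k^s\to\pi$ in mean. Since $y^s(k)$ is $\mathcal F_k^s$-measurable,
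\[
\E\bigl[(p_k^s)_i\,(y^s(k))_j\bigr]=\E\bigl[(x(k))_i\,(y^s(k))_j\bigr].
\]
Letting $k\to\infty$ gives $\pi_i(H^s\pi)_j=\pi_iH^s_{ji}$. Thus column $i$ of $H^s$ equals $H^s\pi$ for every $i\in J$.

\emph{Sufficiency.} Fix $s$, and put $g=Qp_{k-1}^s$ and $t_k=\sum_{i\notin J}g_i$. The mean of $t_k$ is the probability that the state at time $k$ lies outside $J$, which is summable by Assumption~\ref{as:erg}. Hence $t_k\to0$ a.s.

The vector $w=(H^s)^\top y^s(k)$ has entries in $[h_0,1]$ and takes a single value $c$ on $J$. So $\|w\circ g-cg\|_1\le t_k$ and $|\langle w,g\rangle-c|\le t_k$, and
\[
\|\nu_k^s\|_1=\frac{\|w\circ g-\langle w,g\rangle g\|_1}{\langle w,g\rangle}\le\frac{2t_k}{h_0}\to0\quad\text{a.s.}
\]
By \eqref{eq:tele}, $e_k(l)\to\pi_l\one$ a.s. Corollary~\ref{co:conv} with $\bar e=\pi_l\one$ now gives $\varepsilon_k(l)\to0$ a.s.
\end{proof}

\section{Proof of Theorem \ref{th:avg}}\label{ap:avg}

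\begin{proof}
We use the strong law for martingales: if $(\nu_k)$ is a uniformly bounded martingale difference sequence, then $\frac1T\sum_{k\le T}\nu_k\to0$ a.s.\ \cite{Azuma}. By \eqref{eq:bayes}, it applies to $\nu_k^s=p_k^s-Qp_{k-1}^s$. Hence
\[
(I-Q)\,\frac1T\sum_{k=1}^Tp_k^s=\frac1T\sum_{k=1}^T\nu_k^s+\frac1TQ(p_0^s-p_T^s)\to0\quad\text{a.s.}
\]
Every limit point of the averages of $p_k^s$ is thus a probability vector fixed by $Q$, and so equals $\pi$. Therefore $\frac1T\sum_{k\le T}e_k\to\pi_l\one$ a.s.

We now average the recursion, as is usual for additive noise (compare \cite{LKM}). Summing \eqref{eq:filter} gives
\[
\frac{\hat\theta_T-\hat\theta_0}{\rho T}=\Gamma\,\frac1T\sum_{k=1}^Te_k-M\,\frac1T\sum_{k=0}^{T-1}\hat\theta_k .
\]
Since $\hat\theta_k$ is bounded, its averages tend to $M^{-1}\Gamma\pi_l\one=\pi_l\one$. The averages of $\Pi e_k$ have the same limit, so those of $\varepsilon_k$ tend to zero.
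\end{proof}

\end{document}
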